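# Solution of boundary variational inequalities on polygons with piecewise polynomial data in polylogarithmic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scalable solvers for discretized boundary variational inequalities need time at least proportional to the number $N$ of nodes. We show that far less is needed on fixed plane polygons with piecewise constant coefficients and piecewise polynomial loads and initial gaps. For membranes in contact with a coercive cost function, discretized by uniformly refined grids that are square along the contact interface, we minimize the discrete cost with precision $\varepsilon$ in time polynomial in $\log(N/\varepsilon)$. The solution is returned in a compressed form. For the continuous problem, including frictionless contact of isotropic elastic bodies, we reach the energy error $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$. The contact interface must consist of disjoint segments that do not meet the Dirichlet boundary. Nothing is assumed about the actual contact set or strict complementarity. The proofs combine a quantitative bound on the number of significant contact zones with a globally convergent algorithm that solves small bound constrained problems. The exponents in the estimates are large.

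**Keywords** Variational inequality · Contact problem · Structured grids · Sublinear complexity · Exponential convergence

**Mathematics Subject Classification (2020)** 65K15 · 65N30 · 65Y20 · 74M15

## 1 Introduction

A solver for discretized contact problems is usually called optimal if its cost is proportional to the number $N$ of nodal variables. Results of this kind were obtained by Schöberl [19] and, for FETI methods, by Dostál and Horák [7]. Dostál, Horák, Kružík, Brzobohatý, and Vlach [8] extended the latter theory to clusters of subdomains on structured grids, and solved a problem of two membranes with 677 million unknowns. For bound constrained problems with graph Laplacians, Chen, Peng, and Wang [5] gave a randomized algorithm of nearly linear complexity. Recent work studies how active set and proximal methods behave under refinement [17, 18]. All these methods visit every node.

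The benchmark of [8] is specified by a few numbers, and for linear problems of this kind it is not necessary to visit every node. Their solutions can be approximated with precision $\varepsilon$ using a number of parameters polynomial in $\log(1/\varepsilon)$, either by $hp$ finite elements (Babuška and Guo [3]) or by tensor compression on a huge uniform grid (Kazeev and Schwab [9]). Both results use the fact that the singularities lie at finitely many known points.

A variational inequality has further singularities at the unknown ends of its contact zones. Finiteness of the number of zones was proved in various plane settings by Lewy [14], Athanasopoulos [2], Kinderlehrer [10], and Apel and Nicaise [1]. A complexity estimate needs a quantitative bound, which for a discretized problem must be uniform with respect to the grid. It also needs an algorithm that finds the zones even if the contact is degenerate. Exponential convergence of adaptive $hp$ methods for variational inequalities has been observed in experiments [4, 6], but the proved rates known to us are algebraic (see, e.g., [16]).

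Here we prove two complexity estimates for the problems of Section 2, which have polygonal geometry, separated contact segments, and piecewise polynomial data.

- Discretized membrane problems with a coercive cost function and square grids along the contact interface can be solved with precision $\varepsilon$ in time polynomial in $\log(N/\varepsilon)$ (Theorem 2). This covers both model problems of [8] on the grids that resolve the jumps of the load.
- The continuous problems, for membranes and for isotropic elastic bodies without friction, can be solved with energy error $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ whenever they have a solution (Theorem 3).

We first reduce the problem to the gap on the contact interface and join the nodes into clusters on which the displacement is a polynomial. Then we show that the gap is close to a function with few polynomial pieces, and give an algorithm that finds an equally good function. The count of contact zones adapts the topological and complex variable arguments of [2, 10, 14]. We keep the inequalities in the form of bounds by using polynomials with positive coefficients, as in Lorentz [15] and Kirby and Shapero [11]. The convergence proof follows the pattern of the analysis of fully corrective greedy methods by Shalev-Shwartz, Srebro, and Zhang [20].

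The continuous problem is fixed throughout. The letters $c$ and $C$ denote positive constants that depend only on it, and the algorithms may use such constants. Time means the number of bit operations. We write $(\cdot,\cdot)$ for the $L^2$ scalar product, $\|\cdot\|$ for the Euclidean norm, and $\|\mathbf z\|_{\mathbf S}^2=\mathbf z^T\mathbf S\mathbf z$. An *interval* of integers is denoted by $[a:b]=\{a,\dots,b\}$, and $\mathbf 1_I$ is the indicator vector of $I$.

## 2 Model problems

Let $\Omega\subset\mathbb R^2$ consist of finitely many disjoint bounded Lipschitz polygons, called *bodies*. We fix a conforming triangulation of $\Omega$ and call its triangles *subdomains*. The words *edge* and *vertex* always refer to this triangulation.

The Dirichlet boundary $\Gamma_U$ is a union of closed boundary edges of the bodies. The contact interface $\Gamma_C\ne\emptyset$ is a union of pairwise disjoint closed straight segments that consist of edges and do not meet $\Gamma_U$. Along each segment, a body $\Omega^+$ faces either another body $\Omega^-$ or a rigid obstacle. We denote the traces by $v^\pm$ and put $v^-=0$ for an obstacle. We consider two cases.

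**(M)** *Membranes.* The functions are scalar, and
$$a(u,v)=\int_\Omega\kappa\,\nabla u\cdot\nabla v,\qquad [v]=v^+-v^-.$$

**(E)** *Elastic bodies.* The functions have values in $\mathbb R^2$, and
$$a(u,v)=\int_\Omega\lambda\operatorname{div}u\operatorname{div}v+2\mu\,e(u):e(v),\qquad [v]=(v^+-v^-)\cdot\nu .$$
Here $e(u)$ is the symmetric gradient, and $\nu$ is a normal to the segment, not necessarily of unit length, that points into $\Omega^+$.

On each subdomain, $\kappa,\lambda,\mu$ are positive constants and the load $f$ is a polynomial. On each contact segment, the initial gap $\psi$ is a polynomial. Let $d\ge1$ bound their degrees. The vertices, the normals, and all coefficients are rational.

Let $V$ consist of the functions that are in $H^1$ on each body and vanish on $\Gamma_U$. The problem is to find
$$\min\ q(v)=\tfrac12a(v,v)-(f,v)\quad\text{subject to}\quad v\in\mathcal K=\{v\in V:\ \psi+[v]\ge0\text{ on }\Gamma_C\}.\tag{2.1}$$
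We assume that it has a solution. Let $\mathcal R\subset V$ be the kernel of $a$, which consists of the rigid modes of the floating bodies. The usual condition for coercivity of $q$ on $\mathcal K$ is
$$(f,\rho)<0\quad\text{for all }\rho\in\mathcal R\setminus\{0\}\text{ with }[\rho]\ge0 .\tag{2.2}$$
It will be needed only in Theorem 2.

For each segment, choose a smooth cut-off function $\chi$ that equals one near the segment and vanishes near $\Gamma_U$ and the other segments. Using these functions, we get $\Psi\in V$ that is smooth on the closure of each body and satisfies $[\Psi]=-\psi$. Thus
$$\mathcal K=\Psi+\mathcal K_0,\qquad \mathcal K_0=\{v\in V:[v]\ge0\}.$$

## 3 Discretization

Let $n\ge2$ and $h=1/n$. Divide each subdomain into $n^2$ congruent triangles by lines parallel to its edges. Let $V_h\subset V$ be the space of piecewise linear functions on this grid, and let $I_h$ be the nodal interpolation. The number $N$ of nodes is of order $n^2$. We orient each edge and number its nodes by $[0:n]$.

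The *gap* of $v\in V_h$ is the vector of the values of $\psi+[v]$ at the nodes of $\Gamma_C$. Let $\mathcal K_h$ be the set of all $v\in V_h$ with nonnegative gap. The discretized problem reads
$$\min\ q(v)\quad\text{subject to}\quad v\in\mathcal K_h.\tag{3.1}$$
Since $\mathcal K_h\subset I_h\Psi+\mathcal K_0$, we have
$$v+\Psi-I_h\Psi\in\mathcal K\ \text{ for } v\in\mathcal K_h,\qquad\|\Psi-I_h\Psi\|_{H^1}\le Ch.\tag{3.2}$$

We say that the grid is *square along $\Gamma_C$* if each subdomain adjacent to a contact edge is an isosceles right triangle with this edge as a leg. The two model problems of [8] have this property and satisfy (2.2). To see this, cut the membranes into squares of side $1/4$ and halve the squares by diagonals.

For a precision $0<\varepsilon\le1/2$, we put
$$L=\lceil\log_2(n/\varepsilon)\rceil,\qquad p=c_0L,\qquad P=4pL,\qquad\delta=2^{-pL},\tag{3.3}$$
where $c_0$ is a sufficiently large integer constant. The gaps will be approximated by polynomials of degree $p$, and the displacements by polynomials of degree $P$.

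## 4 Reducing the problem to the contact interface

We postpone the treatment of the rigid modes to Section 8. Let $\Pi$ be the $L^2$ projector onto $\mathcal R$, and let $\mathcal B\subset\mathcal R$ be a fixed cube with respect to a rational basis. For $\rho\in\mathcal B$, define
$$q_\rho(v)=q(v)+\tfrac12\|\Pi v-\rho\|_{L^2}^2 .$$
By the inequalities of Poincaré and Korn, $\hat a(v,v)=a(v,v)+\|\Pi v\|_{L^2}^2$ is equivalent to $\|v\|_{H^1}^2$ on $V$. The derivative of $q_\rho$ is
$$q_\rho'(u)\varphi=a(u,\varphi)-(\hat f,\varphi),\qquad\hat f=f+\rho-\Pi u,\tag{4.1}$$
and $\hat f$ is again a polynomial of degree at most $d$ on each subdomain. The minimizers of $q_\rho$ on $\mathcal K$ and on $\mathcal K_h$ have $H^1$ norms at most $C$. All estimates below are uniform in $\rho\in\mathcal B$.

For a vector $\mathbf w$ on the contact nodes, let $u(\mathbf w)$ minimize $q_\rho$ among the functions of $V_h$ with gap $\mathbf w$, and put
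$$J(\mathbf w)=q_\rho(u(\mathbf w)).$$
Minimizing $q_\rho$ on $\mathcal K_h$ is equivalent to minimizing $J$ subject to $\mathbf w\ge\mathbf 0$. We have $J\ge-C$ and $J(\mathbf 0)\le q_\rho(I_h\Psi)\le C$.

Let $E\mathbf z\in V_h$ have the values $\mathbf z$ (in case (E), $\mathbf z\,\nu/\|\nu\|^2$) at the contact nodes of $\Omega^+$ and vanish at all other nodes. Then $[E\mathbf z]=\mathbf z$ and $\|E\mathbf z\|_{H^1}\le C\|\mathbf z\|$. The function $J$ is quadratic, and its gradient $\mathbf g$ at $\mathbf w$ and its Hessian $\mathbf S$ satisfy
$$\mathbf g^T\mathbf z=q_\rho'(u(\mathbf w))E\mathbf z,\qquad\|\mathbf z\|_{\mathbf S}^2=\min\{\hat a(v,v):v\in V_h,\ [v]=\mathbf z\}.\tag{4.2}$$

**Lemma 1** *There is $C_1\ge1$ such that every $\mathbf z$ satisfies*
$$\|\mathbf z\|_\infty^2\le C_1L\,\|\mathbf z\|_{\mathbf S}^2.\tag{4.3}$$
*If $\mathbf z$ is supported in an interval $[\alpha:\beta]$ of one contact edge, then*
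$$\|\mathbf z\|_{\mathbf S}\le C\sqrt L\,\Big(|z_\alpha|+\sum_{\alpha<i\le\beta}|z_i-z_{i-1}|\Big).\tag{4.4}$$

*Proof* The first estimate follows from the discrete Sobolev inequality $\|v\|_{L^\infty}^2\le C(1+\log n)\|v\|_{H^1}^2$, $v\in V_h$ [21, Chap. 4].

By summation by parts, it suffices to prove (4.4) for $\mathbf z=\mathbf 1_I$. Prolong the segment spanned by $I$ by $ch$ at both ends, so that it contains no further node. Let $\pi\phi(x)\in[0,\pi]$ be the angle under which this segment is seen from $x$. Then $\chi\phi$ equals $\mathbf 1_I$ at the contact nodes. Its values at neighboring nodes differ by at most $Ch/(h+\tau)$, where $\tau$ is the distance to the nearer end of the segment. The squares of these differences sum to at most $CL$. It remains to substitute the interpolant of $\chi\phi$ on $\Omega^+$ into (4.2), multiplied by $\nu/\|\nu\|^2$ in case (E). $\square$

## 5 Connecting nodes into clusters

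### 5.1 Graded partitions

Let $I=[\alpha:\beta]\subset[a:b]\subset[0:n]$. We call $\ell=\beta-\alpha$ the *length* of $I$ and $R=\min\{\alpha-a,b-\beta\}$ its *margin*. For $r\ge1$, the *$r$-grading* of $[a:b]$ is a decomposition into at most $CrL$ intervals that satisfy
$$r\ell\le R.\tag{5.1}$$
To construct it, start from $\alpha=a$, take $\ell=\lfloor(\alpha-a)/r\rfloor$ repeatedly, and stop at the midpoint. Treat the other half in the same way from $b$. The count follows because $\alpha-a$ grows at least by the factor $1+1/r$ in each step. The end points $a$ and $b$ form intervals of their own.

By a *partition* we mean a decomposition $\mathcal P$ of $[0:n]$ into intervals, two of which are $\{0\}$ and $\{n\}$. It is *symmetric* if it is invariant under $i\mapsto n-i$. We use the same partition on all edges. The $2p$-gradings of the intervals of $\mathcal P$ form a finer partition $\mathcal P^*$.

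Let $D$ denote the forward difference. By Newton's interpolation formula, a function $v$ on an interval of length $\ell$ differs from a polynomial of degree less than $m$ by at most
$$\binom{\ell}{m}\max|D^mv|\le(\mathrm e\ell/m)^m\max|D^mv|.\tag{5.2}$$
The error is zero if $\ell<m$.

### 5.2 Nonnegative gaps

Let $\mathcal C(\mathcal P)$ be the cone of the vectors that have, on each contact edge and each $[a:b]\in\mathcal P$, the form
$$w_x=\sum_{i+j\le p}c_{ij}(x-a)^i(b-x)^j,\qquad c_{ij}\ge0.\tag{5.3}$$
Here $0^0=1$. All these vectors are nonnegative.

**Lemma 2** *(i) If $\mathcal P'$ refines $\mathcal P$, then $\mathcal C(\mathcal P)\subset\mathcal C(\mathcal P')$.*

*(ii) Let $\mathbf w\in\mathcal C(\mathcal P)$ have the maximum $\omega$ on an interval $I\in\mathcal P^*$ of a contact edge. Then $\mathbf w\ge\omega/2$ on $I$, and the variation of $\mathbf w$ on $I$ is at most $\omega$.*

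*(iii) Let a nonnegative vector consist of at most $s$ polynomial pieces of degree at most $p$ on each contact edge. Then it belongs to $\mathcal C(\mathcal T)$ for a partition $\mathcal T$ with at most $Csp$ intervals.*

*Proof* If $[\alpha:\beta]\subset[a:b]$, then $x-a=(x-\alpha)+(\alpha-a)$ and $b-x=(\beta-x)+(b-\beta)$. Hence the form (5.3) is inherited by subintervals, which gives (i).

The polynomial (5.3) satisfies $|w'|\le(p/R)w$ between the end points of $I$. Since $p\ell/R\le1/2$ when $\ell>0$, we get (ii).

To prove (iii), cut each nonzero piece into at most $p+1$ intervals $[a:b]$ so that no complex zero of its polynomial has its real part in $(a,b)$. For such a real part $x_0$, one of $\pm(x-x_0)$ has the form (5.3), and so does $(x-x_0)^2+y_0^2$. By factorization, the polynomial or its negative has the form (5.3). In the latter case it vanishes at all nodes of $[a:b]$. Finally, take the common refinement over the contact edges and use (i). $\square$

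### 5.3 Displacements

Let $\mathcal P$ be symmetric. The nodes of a subdomain have integer barycentric coordinates with sum $n$. Assign each interior node to the vertex with the largest coordinate, resolving ties by a fixed order. For a given vertex, denote its coordinate by $k$ and the other two by $i,j$. We divide the nodes of each body into *clusters* of two kinds:

- the intervals of $\mathcal P^*$ on the edges;
- the interior nodes of a subdomain that are assigned to one vertex and satisfy $(i,j)\in I\times I'$, where $I,I'\in\mathcal P^*$.

Let $V_h(\mathcal P)\subset V_h$ consist of the functions whose nodal values on each cluster form a polynomial of degree at most $P$ in each variable. Its dimension is at most $C|\mathcal P|^2L^8$. It contains $E\mathbf z$ whenever $\mathbf z$ is a polynomial of degree at most $P$ on each edge cluster.

For $\mathbf w\in\mathcal C(\mathcal P)$, let $\tilde u(\mathbf w)$ minimize $q_\rho$ among the functions of $V_h(\mathcal P)$ with gap $\mathbf w$. Define
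$$\tilde J(\mathbf w)=q_\rho(\tilde u(\mathbf w)),\qquad\tilde{\mathbf g}^T\mathbf z=q_\rho'(\tilde u(\mathbf w))E\mathbf z\quad\text{for all }\mathbf z.$$

**Proposition 1** *If $\mathcal P$ is symmetric, $\mathbf w\in\mathcal C(\mathcal P)$, and $J(\mathbf w)\le J(\mathbf 0)+1$, then*
$$0\le\tilde J(\mathbf w)-J(\mathbf w)\le\delta,\qquad\|\tilde{\mathbf g}-\mathbf g\|_1\le\delta.$$

*Proof* Let $u=u(\mathbf w)$. By the assumption, $\|u\|_{H^1}\le C$, so the nodal vector satisfies $\|\mathbf u\|\le Cn$.

*Step 1: Rows.* Let $I\in\mathcal P^*$ have length $\ell$ and margin $R$. Consider a row of nodes of a subdomain with $i\in I$ and a fixed $j\ge0$, and assume that $k\ge R/4$ on this row. We claim that $u$ differs there from a polynomial of degree at most $P$ by at most
$$(2n)^{p+1}2^{p-P}\|\mathbf u\|.\tag{5.4}$$
We may assume that $\ell>P$, so that $R\ge2p(P+1)$.

Let $x$ be a node of the row. Since $i\ge R$ and $k\ge R/4$, the disc $B$ with center $x$ and radius $cRh$ meets no edge except possibly the edge $j=0$. For small $c$, it meets this edge only where the index differs from $i$ by less than $R$. If this is a contact edge, the symmetry of $\mathcal P$ implies that $[u]$ is given at its nodes in $B$ by one polynomial of degree at most $p$.

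The grid, the coefficients, and the boundary conditions in $B$ are invariant under shifts along the row. Let $D$ be the difference in this direction, and let $B'$ be the concentric disc of half the radius. As $c_0$ is large, the shifts of $B'$ by at most $P+1$ steps stay in $B$. Let $p<m\le P$ and $v=D^mu$. In $B'$, the function $v$ vanishes on $\Gamma_U$ and has zero jump. By (4.1),
$$a(v,\varphi)=(D^m\hat f,\varphi)=0$$
for all $\varphi\in V_h$ with zero jump and support in $B'$.

Let $\mathbf K$ be the stiffness matrix. Take a cut-off function $\eta$, and use the nodal product $\eta^2\mathbf v$ as $\varphi$. We get
$$(\eta\mathbf v)^T\mathbf K(\eta\mathbf v)=-\tfrac12\sum_{y,y'}K_{yy'}(\eta_y-\eta_{y'})^2v_yv_{y'}.\tag{5.5}$$
The entries of $\mathbf K$ and the number of nonzero entries in each row are bounded.

Let $B_l\subset B'$ be the concentric discs of radii $l\tau$, where $\tau=cRh/(2P)$ and $1\le l\le P$. Notice that $\tau\ge cph$ is a large multiple of the grid step. Choose $\eta$ with Lipschitz constant $3/\tau$ that equals one within the distance $\tau/3$ of $B_l$ and vanishes beyond the distance $2\tau/3$. Then (5.5) and the inequality $\|\nabla\varphi\|_{L^2}^2\le C(a(\varphi,\varphi)+\|\varphi\|_{L^2}^2)$ give
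$$\|D\mathbf v\|_{B_l}\le\frac{Ch}{\tau}\|\mathbf v\|_{B_{l+1}}\le\frac{C_2P}{R}\|\mathbf v\|_{B_{l+1}},$$
where the norms are taken over the nodes in the discs and $C_2$ does not depend on $c_0$. Applying this $P-p$ times, we obtain
$$|D^{P+1}u(x)|\le(C_2P/R)^{P-p}\,2^{p+1}\|\mathbf u\|.$$
By (5.2), the error on the row is at most $(2n)^{p+1}(\mathrm eC_2\ell/R)^{P-p}\|\mathbf u\|$. Since $\ell/R\le1/(2p)$, this proves (5.4).

*Step 2: Clusters.* The claim applies to the edge clusters, where $k=n-i\ge R$. If $I\times I'$ contains a node of an interior cluster, then $k\ge n/3-n/p\ge n/4$ on the whole of $I\times I'$. Hence the claim applies to its rows in both directions. Let $Q$ and $Q'$ be the orthogonal projectors onto the polynomials of degree at most $P$ in $i$ and in $j$, respectively. On $I\times I'$ we have
$$\|\mathbf u-QQ'\mathbf u\|\le\|\mathbf u-Q\mathbf u\|+\|\mathbf u-Q'\mathbf u\|.$$
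Combine the approximations on all clusters, taking zero on $\Gamma_U$, and restore the gap by means of $E$. We get $v\in V_h(\mathcal P)$ with gap $\mathbf w$ and
$$\|v-u\|_{H^1}\le Cn^2(2n)^{p+1}2^{p-P}.$$
Every $v\in V_h$ with gap $\mathbf w$ satisfies $q_\rho(v)-q_\rho(u)=\frac12\hat a(v-u,v-u)$, so the same bound holds for $\tilde u-u$. Moreover, $\|\tilde{\mathbf g}-\mathbf g\|_1\le C\sqrt n\,\|\tilde u-u\|_{H^1}$. The statement follows from $2n\le2^L$ and (3.3). $\square$

## 6 Bounds on the number of polynomial pieces

We now show that the relevant gaps can be approximated from a cone $\mathcal C(\mathcal T)$ with few intervals. Put $\varepsilon_1=c\varepsilon/n$, with a small constant $c$ to be chosen in Section 6.3. We call a function on an interval *$s$-compressible* if it differs by at most $2\varepsilon_1$ from a function with at most $Cs$ polynomial pieces of degree at most $CL$. The constants in Sections 6.1 and 6.2 do not depend on $c_0$.

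### 6.1 Discretized membranes

A function on $\mathbb Z^2$ is *harmonic* at a node if its value there is the mean of its values at the four neighbors.

**Lemma 3** *Let $[a:b]$ be a horizontal or vertical lattice interval of length at most $n$. For each $y\in[a:b]$, let $v$ be bounded by $n^C$ on the square with center $y$ and half-side $\min\{y-a,b-y\}$, and harmonic at its interior nodes. Then $v$ differs on $[a:b]$ by at most $\varepsilon_1$ from a function with at most $CL$ polynomial pieces of degree at most $CL$ and the same end values.*

*Proof* If $v$ is harmonic inside a square of half-side $m$, then $|Dv|\le C\max|v|/m$ at its center [13, Theorem 1.7.1]. Differences of harmonic functions are harmonic. Using $m$ nested squares, we get $|D^mv|\le(C_3m/R)^mn^C$ on every subinterval with margin $R\ge2m$. Take the $r$-grading with $r=\max\{2,2\mathrm eC_3\}$. By (5.2), the error on each of its intervals is at most $2^{-m}n^C$, and it suffices to take $m=\lceil CL\rceil$. $\square$

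**Lemma 4** *In case (M), let the grid be square along $\Gamma_C$. Then the gap $\mathbf w$ of the minimizer $u$ of $q_\rho$ on $\mathcal K_h$ is $L^4$-compressible on each contact edge.*

*Proof* *Step 1: Removing the data.* In each subdomain adjacent to the edge, let $(i,j)$ now denote the node that lies $j$ steps from the $i$th node of the edge in the normal direction. For $0\le j<\min\{i,n-i\}$, the stiffness matrix acts as $\kappa A$, where
$$\begin{aligned}Av(i,j)&=4v(i,j)-v(i-1,j)-v(i+1,j)-v(i,j-1)-v(i,j+1),\quad j\ge1,\\ Av(i,0)&=2v(i,0)-\tfrac12v(i-1,0)-\tfrac12v(i+1,0)-v(i,1).\end{aligned}$$
Divide the KKT equations on each side by the corresponding $\kappa$ and subtract. We get $A(u^+-u^-)=F+\xi$. Here each $F(\cdot,j)$ is a polynomial of degree at most $d$ with bounded coefficients. The function $\xi$ vanishes for $j\ge1$ and satisfies $\xi(i,0)\ge0$ and $\xi(i,0)w_i=0$.

Define $z$ row by row from $z(\cdot,0)=-\psi$ and $Az=F$. Each row is a polynomial of degree at most $d$. The second difference is nilpotent on such polynomials, so the fixed matrix that maps a pair of consecutive rows to the next pair has the single eigenvalue one. Its powers grow polynomially, and therefore $|z|\le n^C$ for $0\le i,j\le n$. Thus $v=u^+-u^--z$ satisfies $|v|\le n^C$, $v(\cdot,0)=\mathbf w$, and
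$$Av=0\ \text{ for }j\ge1,\qquad\min\{v,Av\}=0\ \text{ for }j=0.\tag{6.1}$$

*Step 2: A nearby problem.* Let $[\alpha:\beta]$ be an interval of length $\ell\ge2$ in the $4$-grading of $[0:n]$. Consider the box $[\alpha:\beta]\times[0:\ell]$, and let $\Sigma$ be the union of its left, upper, and right sides. By (5.1), Lemma 3 applies to each of these sides. It gives a function $\phi$ on $\Sigma$ with $|\phi-v|\le\varepsilon_1$ and at most $CL^2$ changes of sign.

Let $\bar v$ equal $\phi$ on $\Sigma$ and satisfy (6.1) at the other nodes of the box. It exists because these are the KKT conditions of a strictly convex quadratic problem. We claim that
$$|\bar v-v|\le\varepsilon_1.\tag{6.2}$$
Suppose that the maximum of $\bar v-v$ exceeds $\varepsilon_1$. A node where it is attained is not in $\Sigma$. If it has $j=0$, then $\bar v>0$ there. In every case $A(\bar v-v)\le0$ at this node, so the maximum is also attained at its upper neighbor. Continuing, we reach $\Sigma$, which is a contradiction. The same argument applies to $v-\bar v$.

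*Step 3: Counting the zones.* Let $\bar v(\cdot,0)$ be positive on exactly $m$ maximal subintervals of $[\alpha+1:\beta-1]$, with right ends $x_1<\dots<x_m$. For $l<m$, put $y_l=x_l+1$. Since $\bar v(y_l,0)=0$ and $A\bar v(y_l,0)\ge0$, we have $\bar v(y_l,1)<0$.

Each node $(x_l,0)$ is joined to $\Sigma$ by a lattice path on which $\bar v>0$. Otherwise $A\bar v=0$ on its connected component in $\{\bar v>0\}$, and the maximum over this component would propagate upwards to $\Sigma$. In the same way, $(y_l,1)$ is joined to $\Sigma$ by a path on which $\bar v<0$. This path avoids the row $j=0$. We take the paths simple and stop them at their first node in $\Sigma$.

The negative path, prolonged to $(y_l,0)$, cuts the box into two parts and separates $(x_l,0)$ from $(x_{l+1},0)$. No positive path meets it. Order $\Sigma$ from $(\alpha,0)$ to $(\beta,0)$. The end of the negative path then follows the end of the path from $(x_l,0)$ and precedes the end of the path from $(x_{l+1},0)$. Hence $\phi$ has at least $2m-2$ changes of sign, and $m\le CL^2$.

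*Step 4: Approximation.* The even extension of $\bar v$ to $j<0$ is harmonic also at the nodes of the $m$ subintervals. Thus Lemma 3 applies to each of them. Elsewhere in $[\alpha+1:\beta-1]$ we have $\bar v(\cdot,0)=0$. By (6.2), $\mathbf w$ is $L^3$-compressible on $[\alpha:\beta]$. Intervals of length less than two are trivial, and the grading has at most $CL$ intervals. $\square$

### 6.2 The continuous solution

In this subsection we consider both (M) and (E), without any restriction on the subdomains. Let $u$ minimize $q_\rho$ on $\mathcal K$, and let $w=\psi+[u]$.

**Lemma 5** *There are $\vartheta\in(0,1]$ and $\tau_0>0$ such that for each $0<\tau\le\tau_0$ there is $u_\tau\in\mathcal K$ with*
$$\|u_\tau-u\|_{H^1}\le C\tau^\vartheta,\qquad\|u_\tau\|_{H^2(T)}\le C\tau^{-2}\ \text{ on each subdomain }T.$$
*It equals $u$ outside the discs of radius $2\tau$ around the vertices. In each disc, $\psi+[u_\tau]=(1-\eta)w+\eta\cdot\mathrm{const}$, where $\eta\in[0,1]$ is a function of the distance from the vertex with at most two cubic pieces.*

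*Proof* The function $y=u-\Psi$ solves a variational inequality on the cone $\mathcal K_0$ with the right-hand side $b(v)=(\hat f,v)-a(\Psi,v)$.

Away from the vertices we use the standard method of difference quotients (cf. [10]). Near an edge, let $\partial$ be a difference quotient along the edge, $\partial^*$ its adjoint, and $\phi$ a cut-off function. For small $t>0$, the function $y-t\,\partial^*(\phi^2\partial y)$ is pointwise a convex combination of shifts of $y$, so it belongs to $\mathcal K_0$. Testing with it bounds the tangential derivative of $\nabla y$. The differential equation gives the remaining second derivative. Together with interior regularity, this bounds the $H^2$ norm of $y$ on each subdomain, outside the discs of radius $\tau$ around the vertices, by $C\tau^{-2}$.

Let $B_\tau$ be such a disc and $U=B_{2\tau}\setminus B_\tau$. Let $\eta$ be the radial piecewise cubic $C^1$ function that equals one on $B_\tau$ and vanishes outside $B_{2\tau}$. On each body that contains the vertex in its closure, define a constant $\bar y$ as follows:

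- zero, if a Dirichlet edge of the body ends at the vertex;
- the mean of the trace of $y$ over $\Gamma_C\cap U$, if the body is in contact there;
- the mean of $y$ over its part of $U$, otherwise.

Then $[\bar y]\ge0$ and $\|y-\bar y\|_{L^2(U)}\le C\tau\|\nabla y\|_{L^2(U)}$. Put $\zeta=\eta(y-\bar y)$. Since $y-\eta\zeta\in\mathcal K_0$, we have $a(y,\eta\zeta)\le b(\eta\zeta)\le C\tau\|\nabla\zeta\|_{L^2}$. Moreover,
$$a(\zeta,\zeta)\le a(y,\eta\zeta)+C\|\nabla y\|_{L^2(U)}^2 .$$
Korn's inequality and $\|\zeta\|_{L^2}\le C\tau\|\nabla\zeta\|_{L^2}$ now give, for small $\tau$,
$$\|\nabla y\|^2_{L^2(B_\tau)}\le\|\nabla\zeta\|_{L^2}^2\le C\|\nabla y\|^2_{L^2(U)}+C\tau^2 .$$
We fill the hole as in Widman [22], that is, we add $C\|\nabla y\|^2_{L^2(B_\tau)}$ to both sides. This yields
$$\|\nabla y\|^2_{L^2(B_\tau)}\le\frac{C}{C+1}\|\nabla y\|^2_{L^2(B_{2\tau})}+\tau^2 .$$
Iteration gives $\|\nabla y\|_{L^2(B_\tau)}\le C\tau^\vartheta$, and hence $\|\zeta\|_{H^1}\le C\tau^\vartheta$. We obtain $u_\tau$ by subtracting from $u$ the functions $\zeta$ of all vertices. $\square$

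**Lemma 6** *The vector of the values of $w$ at the nodes $[1:n-1]$ of a contact edge is $L^3$-compressible.*

*Proof* *Step 1: A holomorphic function.* After a similarity transformation, the edge is $[0,1]$ in the plane of $z=x_1+\mathrm ix_2$, and $\Omega^+$ lies above it. Reflect the displacement of $\Omega^-$ to the upper side, changing the sign of its normal component in case (E) and its own sign in case (M). By Lemma 5, both displacements are in $H^2$ near the open edge. Thus the contact conditions hold almost everywhere. Both bodies carry the same pressure $\xi$, there is no shear traction, and $\xi w=0$. As $w'=0$ almost everywhere on $\{w=0\}$, we have
$$\xi w'=0.\tag{6.3}$$

From each displacement, subtract the solution of its differential equation with the load $\hat f$ and zero Cauchy data on $x_2=0$. This solution is a polynomial, since its power series in $x_2$ terminates. The difference $v$ solves the homogeneous equation and has the same trace and traction.

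In case (M), $H_v=\partial_1v-\mathrm i\,\partial_2v$ is holomorphic and has the trace $\partial_1v+\mathrm i\xi/\kappa$.

In case (E), we use a form of the Kolosov–Muskhelishvili potentials. Put $\gamma=(\lambda+\mu)/(\lambda+2\mu)$, $\theta=\operatorname{div}v$, $\omega=\partial_1v_2-\partial_2v_1$, and
$$F=(\lambda+2\mu)\theta+\mathrm i\mu\omega,\qquad G_0=\partial_1v_1-\partial_2v_2-\mathrm i(\partial_1v_2+\partial_2v_1).$$
The Lamé equations are the Cauchy–Riemann equations for $F$. Further,
$$\partial_{\bar z}G_0=\partial_z(\theta-\mathrm i\omega)=-\frac{\gamma}{2\mu}F',$$
so $G=G_0-\mathrm i(\gamma/\mu)x_2F'$ is holomorphic.

Let $W=\{0<x_2<c\min\{x_1,1-x_1\}\}$ with a small $c$. Cauchy's estimates on the discs of radius $x_2/2$ give $\|x_2F'\|_{L^2(W)}\le C\|F\|_{L^2}$. They also give $x_2F''\in L^2$ near the open edge. Thus $x_2F'$ is locally in $H^1$, and its trace vanishes because $F'$ is locally in $L^2$. On the edge, $G_0$ is real, $\omega=2\partial_1v_2$, and $-\xi=(\lambda+\mu)\theta-\mu G_0$. Hence
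$$H_v=\frac{\gamma F-\mu G}{2\mathrm i\gamma\mu}\quad\text{has the trace}\quad\partial_1v_2+\frac{\mathrm i\,\xi}{2\gamma\mu}.$$

In both cases, add the functions $H_v$ of the bodies, multiplied by $\|\nu\|$ in case (E), to the polynomial $\psi'(z)$. We get a holomorphic function $H$ with $\|H\|_{L^2(W)}\le C$. It is in $H^1$ near the open edge and has the trace $w'+\mathrm ic\xi$. By (6.3), $Q=H^2$ has a real trace. Its extension by $Q(\bar z)=\overline{Q(z)}$ is locally in $W^{1,1}$ and satisfies the Cauchy–Riemann equations. So $Q$ is holomorphic in the rhombus formed by $W$, its mirror image, and the open edge, and its $L^1$ norm there is at most $C$.

*Step 2: Counting the zeros.* Take the $r$-grading of $[0:n]$ with a large constant $r$, and let $I$ be one of its intervals, of length $\ell\ge1$. The discs of radius $5\ell h$ centered on the segment spanned by $I$ lie in the rhombus. Hence $|Q|\le Cn^2$ on the concentric discs of radius $4\ell h$.

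If $|Q|\le\varepsilon_1^2$ on the segment, then $|w'|\le\varepsilon_1$, and a constant approximates $w$. Otherwise, choose a point $x_0$ of the segment with $|Q(x_0)|>\varepsilon_1^2$. By Jensen's formula, $Q$ has at most $\log_2(Cn^2/\varepsilon_1^2)\le CL$ zeros within the distance $2\ell h$ of $x_0$. Cut $I$ at their real parts and take the $1$-grading of each part. This gives at most $CL^2$ intervals.

If one of them has length $\ell'\ge1$, then $Q$ has no zero in the concentric open disc of radius $3\ell'h/2$. Thus $H$ extends to this disc as a square root of $Q$. It follows that $w'=\frac12(H(z)+\overline{H(\bar z)})$ extends holomorphically with the bound $Cn$. The Taylor polynomial of $w$ of degree $m$ has an error at most $Cn3^{-m}$ on the interval, and we take $m=\lceil CL\rceil$. There are at most $CL$ intervals $I$, which completes the proof. $\square$

### 6.3 Comparison vectors

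**Proposition 2** *(i) In case (M), let the grid be square along $\Gamma_C$. Then there are a partition $\mathcal T$ with $|\mathcal T|\le CL^5$ and $\mathbf t\in\mathcal C(\mathcal T)$ such that*
$$J(\mathbf t)\le\min_{\mathcal K_h}q_\rho+\varepsilon/4 .$$
*(ii) In cases (M) and (E), there are $\mathcal T$ with $|\mathcal T|\le CL^4$ and $\mathbf t\in\mathcal C(\mathcal T)$ such that*
$$J(\mathbf t)\le\min_{\mathcal K}q_\rho+Ch^{\vartheta/4}+\varepsilon/4 .$$

*Proof* For (i), let $v$ be the minimizer of $q_\rho$ on $\mathcal K_h$. Its gap $\mathbf w$ is $L^4$-compressible by Lemma 4.

For (ii), let $v=I_hu_\tau\in\mathcal K_h$ with $\tau=\tau_0h^{1/4}$. By Lemma 5 and the standard interpolation estimate,
$$\|v-u\|_{H^1}\le C\tau^\vartheta+Ch\tau^{-2}\le Ch^{\vartheta/4}.$$
By Lemma 6 and the form of $\psi+[u_\tau]$, the gap $\mathbf w$ of $v$ is $L^3$-compressible.

In both cases, take the piecewise polynomial approximation of $\mathbf w$ with the exact values at the vertices, and add $2\varepsilon_1$. The result $\mathbf t$ is nonnegative, and its degree is at most $p$ for large $c_0$. Lemma 2(iii) provides $\mathcal T$. Finally, $\|v\|_{H^1}\le C$ and $\|\mathbf t-\mathbf w\|_\infty\le4\varepsilon_1$, so
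$$J(\mathbf t)\le q_\rho\big(v+E(\mathbf t-\mathbf w)\big)\le q_\rho(v)+C\sqrt n\,\varepsilon_1 .$$
The last term is at most $\varepsilon/4$ if the constant in $\varepsilon_1$ is small. $\square$

## 7 Solver for the reduced problem

The partition $\mathcal T$ depends on the unknown solution. The following algorithm builds its own partition.

---

**Algorithm 1** Greedy refinement of clusters.

*Step 0. {Initialization.}* Put $\mathcal P_0=\{\{0\},[1:n-1],\{n\}\}$.

**for** $k=0,1,2,\dots$

*Step 1. {Bound constrained problem.}* Find the minimizer $\mathbf w^k$ of $\tilde J$ on $\mathcal C(\mathcal P_k)$, where $\tilde J$ is defined by $V_h(\mathcal P_k)$. Compute $u^k=\tilde u(\mathbf w^k)$ and $\tilde{\mathbf g}$.

*Step 2. {Candidates.}* On each contact edge, split the intervals of $\mathcal P_k^*$ into maximal intervals on which $\tilde{\mathbf g}$ is positive, negative, or zero. For each such *candidate* $I$, put
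$$G_I=\Big|\sum_{i\in I}\tilde g_i\Big|,\qquad\omega_I=\begin{cases}\max_{i\in I}w^k_i&\text{if }\tilde{\mathbf g}>0\text{ on }I,\\ \infty&\text{otherwise,}\end{cases}\qquad\sigma_I=G_I\min\{G_I,\omega_I\}.$$

*Step 3. {Refinement.}* Choose a candidate with the largest $\sigma_I$. Obtain $\mathcal P_{k+1}$ from $\mathcal P_k$ by cutting at both ends of $I$ and adding the two mirror cuts.

**end for**

---

All iterates $u^k$ belong to $\mathcal K_h$, and $|\mathcal P_k|\le4k+3$.

We call an interval of $\mathcal P_k$ on a particular contact edge a *cell*. A vertex shared by two contact edges counts as one cell. At an interior node of an edge, $\tilde g_i$ is a polynomial in $i$ plus a fixed combination of the values of $u^k$ at this node and its neighbors. These neighbors lie on the edge or in the adjacent row. Hence $\tilde{\mathbf g}$ has at most $CpL$ polynomial pieces of degree at most $P$ on each cell, and
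$$\text{each cell contains at most } CpLP\le CL^4\text{ candidates.}\tag{7.1}$$
It is important that this bound does not depend on $k$.

**Lemma 7** *The $k$th iteration can be carried out exactly in time polynomial in $k$, $L$, and the bit length of a rational $\rho$.*

*Proof* Use a basis of $V_h(\mathcal P_k)$ formed by monomials on the clusters. The coefficients of $q_\rho$ in this basis are obtained from sums of polynomials over the lattice points of polygons. These polygons have a bounded number of sides, with directions from a fixed finite set. After splitting into a bounded number of trapezoids and residue classes, the sums are given by the formulas for sums of powers.

Gaussian elimination then gives $\tilde J$ as a convex quadratic function of the coefficients in (5.3). Thus Step 1 is a bound constrained problem of polynomial bit length. Convex quadratic programs with rational data can be solved exactly in polynomial time [12]. The signs and maxima needed in Step 2 are found by Sturm sequences and bisection. Only the partition is passed to the next iteration, so bit lengths do not accumulate. $\square$

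**Theorem 1** *Let $\mathcal T$ be any partition with $s$ intervals, and let $\mathbf t\in\mathcal C(\mathcal T)$. In cases (M) and (E), the iterates of Algorithm 1 satisfy*
$$q_\rho(u^k)\le J(\mathbf t)+C\exp\Big(-\frac{k}{Cs^2L^{10}}\Big)+\frac\varepsilon2 .\tag{7.2}$$

*Proof* Write $\mathbf w=\mathbf w^k$ and $\Delta_k=J(\mathbf w^k)-J(\mathbf t)$, and let $\sigma$ be the largest $\sigma_I$ in the $k$th iteration. We have $J(\mathbf w)\le\tilde J(\mathbf w)\le\tilde J(\mathbf 0)\le J(\mathbf 0)+\delta$, so Proposition 1 applies to $\mathbf w$.

*Step 1: The decrease in terms of $\sigma$.* Let $I$ be the chosen candidate, and let $\sigma>0$. Put $\mathbf z=\mathbf 1_I$ if $\tilde{\mathbf g}<0$ on $I$. Otherwise, let $\mathbf z=-\mathbf w/\omega_I$ on $I$ and $\mathbf z=\mathbf 0$ elsewhere. By Lemma 2(ii) and (4.4), there is $\Lambda=CL\ge1$ such that
$$\|\mathbf z\|_\infty=1,\qquad\tilde{\mathbf g}^T\mathbf z\le-G_I/2,\qquad\tfrac12\|\mathbf z\|^2_{\mathbf S}+1\le\Lambda .$$
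Take $\tau=\min\{G_I,\omega_I\}/(4\Lambda)$. By Lemma 2(i), $\mathbf w+\tau\mathbf z\in\mathcal C(\mathcal P_{k+1})$. Using $\tau\delta\le\tau^2+\delta^2$, we get
$$J(\mathbf w+\tau\mathbf z)\le J(\mathbf w)-\tfrac12\tau G_I+\Lambda\tau^2+\delta^2\le J(\mathbf w)-\frac{\sigma}{16\Lambda}+\delta^2 .$$
If $\sigma=0$, the same holds with $\tau=0$. Proposition 1 for $\mathcal P_{k+1}$ and the minimality of $\mathbf w^{k+1}$ give
$$\Delta_{k+1}\le\Delta_k-\frac{\sigma}{16\Lambda}+2\delta.\tag{7.3}$$

*Step 2: A lower bound on $\sigma$.* Let $\Delta_k\ge\delta$. Put $\mathbf e=\mathbf t-\mathbf w$ and $\Gamma=-\tilde{\mathbf g}^T\mathbf e$. Since $-\mathbf g^T\mathbf e=\Delta_k+\frac12\|\mathbf e\|^2_{\mathbf S}$, Proposition 1 and (4.3) imply
$$\Gamma\ge\Delta_k+\tfrac14\|\mathbf e\|^2_{\mathbf S}-C_1L\delta^2\ge\frac{\Delta_k}2+\frac{\|\mathbf e\|_\infty^2}{4C_1L}.\tag{7.4}$$

Consider a cell that is contained in an interval of $\mathcal T$, and let $\mathbf e'$ be the restriction of $\mathbf e$ to it, extended by zero. For $0\le\tau\le1$, we have $\mathbf w+\tau\mathbf e'\in\mathcal C(\mathcal P_k)$, and $E\mathbf e'\in V_h(\mathcal P_k)$. Therefore
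$$q_\rho(u^k)\le\tilde J(\mathbf w+\tau\mathbf e')\le q_\rho(u^k+\tau E\mathbf e'),$$
and so $\tilde{\mathbf g}^T\mathbf e'\ge0$. Such cells make no positive contribution to $\Gamma$.

Each of the other cells contains a cut of $\mathcal T$, so there are at most $Cs$ of them. By (7.1), they contain at most $M=CsL^4$ candidates. Hence some candidate $I$ satisfies
$$\frac\Gamma M\le-\sum_{i\in I}\tilde g_ie_i\le G_I\min\{\|\mathbf e\|_\infty,\omega_I\}.$$
The last inequality uses $-e_i\le w_i$, which follows from $\mathbf t\ge\mathbf 0$. Together with (7.4), this gives $G_I\omega_I\ge\Gamma/M$ and $G_I^2\ge\Gamma/(4C_1LM^2)$. Thus
$$\sigma\ge\frac{\Delta_k}{8C_1LM^2}.\tag{7.5}$$

*Step 3: The rate.* Put $\Theta=128\,C_1\Lambda LM^2\le Cs^2L^{10}$ and $\Delta_k^+=\max\{\Delta_k,0\}$. If $\Delta_k\ge\delta$, we combine (7.3) and (7.5). Otherwise (7.3) gives $\Delta_{k+1}\le3\delta$. In both cases
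$$\Delta_{k+1}^+\le(1-1/\Theta)\Delta_k^++3\delta .$$
Since $\Delta_0\le C$, we conclude that
$$q_\rho(u^k)-J(\mathbf t)\le\Delta_k+\delta\le C\exp(-k/\Theta)+4\Theta\delta .$$
Finally, $s\le2^L$, and $\Theta$ depends polynomially on $c_0$, while $\delta=2^{-c_0L^2}$. Thus $4\Theta\delta\le\varepsilon/2$ for large $c_0$. $\square$

## 8 Polylogarithmic complexity

By Proposition 2 and Theorem 1, $k=\lceil CL^{21}\rceil$ iterations give
$$0\le q_\rho(u^k)-\min_{\mathcal K_h}q_\rho\le\varepsilon\tag{8.1}$$
for membranes with a grid that is square along $\Gamma_C$. In all cases they give
$$\Big|q_\rho(u^k)-\min_{\mathcal K}q_\rho\Big|\le Ch^{\vartheta/4}+\varepsilon .\tag{8.2}$$
The lower bound in (8.2) follows from (3.2) and $\|u^k\|_{H^1}\le C$. If $\mathcal R=\{0\}$, then $q_\rho=q$. Otherwise it remains to choose $\rho$.

**Lemma 8** *Let $\Phi$ be convex on $\mathcal B$ with Lipschitz constant $C$, and let its values be available with error at most $C\varepsilon'$, where $0<\varepsilon'\le1/2$. Then a point with $\Phi(\rho)\le\min_{\mathcal B}\Phi+C\sqrt{\varepsilon'}$ can be found from $(C\log(1/\varepsilon'))^{\dim\mathcal R}$ values at points of bit length at most $C\log(1/\varepsilon')$.*

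*Proof* In one dimension, divide the current interval into three equal parts. Discard the outer part next to the inner point with the larger computed value. By convexity, the minimum over the remaining interval increases by at most twice the evaluation error. After $m=\lceil C\log(1/\varepsilon')\rceil$ steps, the interval is shorter than $\varepsilon'$.

Partial minima of $\Phi$ are convex and Lipschitz, so the procedure can be nested over the coordinates. The total error is at most $(Cm)^{\dim\mathcal R}\varepsilon'\le C\sqrt{\varepsilon'}$. $\square$

We say that $v\in V_h$ is given in *compressed form* if we know a symmetric partition $\mathcal P$ and the polynomials that represent $v$ in $V_h(\mathcal P)$. Any nodal value can then be evaluated in time polynomial in the length of this description.

**Theorem 2** *Consider a membrane problem of Section 2 that satisfies (2.2), with a grid that is square along $\Gamma_C$. For every $n\ge2$ and $0<\varepsilon\le1/2$, one can compute $\hat u\in\mathcal K_h$ in compressed form, in time at most $C(\log(n/\varepsilon))^C$, such that every solution $u_h$ of (3.1) satisfies*
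$$\tfrac12a(\hat u-u_h,\hat u-u_h)\le q(\hat u)-q(u_h)\le\varepsilon .$$

*Proof* First observe that $\frac14a(y,y)-(f,y)\to\infty$ as $\|y\|_{H^1}\to\infty$ in $\mathcal K_0$. Otherwise a normalized sequence would converge to a nonzero $\rho\in\mathcal R\cap\mathcal K_0$ with $(f,\rho)\ge0$, contrary to (2.2). Since
$$q(I_h\Psi+y)\ge\tfrac14a(y,y)-(f,y)-C,$$
the solutions $u_h$ exist and are bounded independently of $h$. Choose $\mathcal B$ so that it contains all $\Pi u_h$.

The function $\Phi(\rho)=\min_{\mathcal K_h}q_\rho$ is convex, because $q_\rho(v)$ is jointly convex in $(v,\rho)$. It is uniformly Lipschitz on $\mathcal B$, because the minimizers are bounded. Its minimum on $\mathcal B$ is $q(u_h)$.

By (8.1) and Lemma 7, Algorithm 1 evaluates $\Phi$ with error $\varepsilon'=c\varepsilon^2$ in time polynomial in $\log(n/\varepsilon)$. Let $\rho$ be given by Lemma 8, and let $\hat u$ be the last iterate for this $\rho$. Then
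$$q(\hat u)\le q_\rho(\hat u)\le q(u_h)+C\sqrt{\varepsilon'}\le q(u_h)+\varepsilon .$$
The other inequality follows from $q'(u_h)(\hat u-u_h)\ge0$. $\square$

**Theorem 3** *Consider any problem of Section 2, for membranes or for isotropic elastic bodies, and let $u$ be a solution of (2.1). For every $0<\varepsilon\le1/2$, one can compute a grid parameter $h$ and $\hat u\in\mathcal K_h$ in compressed form, in time at most $C(\log(1/\varepsilon))^C$, such that*
$$a(\hat u-u,\hat u-u)^{1/2}\le\varepsilon .$$

*Proof* Choose $\mathcal B$ containing $\Pi u$, and put $\Phi(\rho)=\min_{\mathcal K}q_\rho$. As above, $\Phi$ is convex and Lipschitz on $\mathcal B$, and its minimum is $q(u)$.

Take $\varepsilon'=c\varepsilon^4$, and choose $n$ with $h^{\vartheta/4}\le\varepsilon'$ and $\log n\le C\log(1/\varepsilon)$. By (8.2) and Lemma 7, Algorithm 1 evaluates $\Phi$ with error $C\varepsilon'$ in time polynomial in $\log(1/\varepsilon)$. Lemma 8 yields $\hat u\in\mathcal K_h$ with $\|\hat u\|_{H^1}\le C$ and $q(\hat u)\le q(u)+C\sqrt{\varepsilon'}$.

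By (3.2), $v=\hat u+\Psi-I_h\Psi$ belongs to $\mathcal K$. Therefore
$$\tfrac12a(v-u,v-u)\le q(v)-q(u)\le C\sqrt{\varepsilon'}+Ch .$$
Since $\|v-\hat u\|_{H^1}\le Ch$, the statement follows for small $c$. $\square$

## 9 Comments and conclusions

For the membrane problems of [8], linear complexity is optimal only if all nodal values have to be written down. By Theorem 2, a description that gives access to each of them can be found in time polynomial in $\log N$ and in the number of required digits. Theorem 3 shows that the energy error for the plane contact problems of Section 2 can be made to decrease like $\exp(-cW^{c})$ with the total work $W$. This is the type of convergence known for linear problems, and here it includes the cost of locating the contact zones.

The estimates are asymptotic. The bound $CL^{21}$ on the number of iterations is too large to predict a gain on the grids used in [8], and we report no numerical experiments. The constants depend on the geometry and the data, and the exponent grows with the number of rigid modes.

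For elastic bodies, we have proved the estimate for the continuous problem only. We have not shown that the discretized elastic problem can be solved in polylogarithmic time to a precision far below the discretization error. Theorem 1 applies to it, but Lemma 4 relies on the maximum principle. Friction and three-dimensional problems are not covered either. In particular, Lemma 1 and both counts in Section 6 use the fact that the contact interface is one-dimensional.
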